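# Error Propagation in Solver-Free Operator Learning without a Local Generalization Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Data Synthesis Pipeline (WaSP) of Liu, Wang, Baptista, Stuart and Anandkumar trains a neural operator on its own predictions along a transport path. Its error-propagation theorem assumes that each trained operator generalizes to nearby distributions and that all errors are small. We remove both hypotheses. We show that this is impossible for the original rule for synthesizing data, and we give a modified rule that uses three network evaluations per sample. Its target error is at most a constant times the largest training error, plus a term exponentially small in the number of steps. For small root-mean-square training errors, the leading constant is 8. The only new regularity hypotheses concern the equation. We verify them in function space for the Allen–Cahn, Kuramoto–Sivashinsky and Ginzburg–Landau equations with an amplitude cutoff. In dimension $d$ the constant for mean training errors is $O(\sqrt d\log d)$, and no rule of comparable cost and sample size achieves less than order $d^{1/4}$.

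## 1. Introduction

Supervised operator learning needs solutions of a PDE as labels, and these are expensive. Manufactured data avoid the cost: one picks a field $u$ and applies the PDE operator $\mathcal N$ to obtain the exact pair $(\mathcal N(u),u)$ (Hasani and Ward, 2024). The inputs obtained this way, however, may be far from the inputs of interest.

WaSP (Liu et al., 2026) addresses this by moving the input distribution toward the target in $N$ steps. The operator trained at one step manufactures the fields for the next. Let $\epsilon_n$ be the training errors, $\delta_n$ the Wasserstein step lengths, and $e_N$ the final target error. The main theorem of Liu et al. is
$$
e_N\le \epsilon_N+2K_{\mathcal H}\max_{k<N}\big[K_{\mathcal N}\epsilon_k+2^\eta K_{\mathcal N}C_k\delta_k^{1+\eta}\big].\tag{1}
$$
Here $K_{\mathcal N}$ and $K_{\mathcal H}$ are Lipschitz constants. The constants $C_k$ and $\eta>0$ come from a *local generalization* assumption, which postulates that the error of each trained operator is flat to first order under distribution shift. The theorem also requires $\epsilon_k$ and $\delta_k$ to be small. Without these hypotheses, the bound of Liu et al. grows exponentially in $N$.

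**Our Contribution.** We prove a bound that is uniform in $N$ and assumes nothing about generalization.

We first show why a new mechanism is needed. As stated, the local generalization assumption forces every trained operator, including the first, to be accurate at every input (Proposition 3). If it is dropped, the exponential bound is attained (Proposition 4). The rule that synthesizes the data must therefore change.

Our rule trains on Gaussian perturbations of predicted solutions along the path. Average accuracy on these perturbations lets the network take an approximate Newton step on its own predictions. After a fixed number $n_*$ of steps, Theorem 5 gives
$$
e_N\le C\max_n\epsilon_n+O(2^{n_*-N}),\qquad e_N\le 8\bar\epsilon+O(\bar\epsilon^{\,2})+O(2^{n_*-N}),
$$
where $\bar\epsilon$ is the largest root-mean-square training error. No smallness condition is imposed, and the learned operators need only satisfy the Lipschitz assumption of Liu et al. We also treat nonsmooth equations (Theorem 6), verify the hypotheses for three benchmark equations (Proposition 7), and show that $C$ must grow polynomially with dimension (Theorem 8).

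**Paper Organization.** Section 2 fixes notation and assumptions. Section 3 examines the existing guarantee. Section 4 gives the new rule and its analysis. Section 5 treats the benchmarks, and Section 6 discusses dimension and sample size. Section 7 reviews related work and Section 8 concludes. The appendix contains all proofs.

## 2. Preliminaries

### 2.1 PDE Setting and Notation

Let $\mathcal U,\mathcal V$ be real separable Banach spaces, and let $\mathcal N:\mathcal U\to\mathcal V$ be a bijection with inverse $\mathcal G$. We are given a law $\mu_0$ on $\mathcal U$ and a Borel map $\mathcal T$ that pushes $\nu_0=\mathcal N_\#\mu_0$ to the target law $\nu_\star$. Both input laws have finite first moments. For $u_0\sim\mu_0$, put
$$
v(s)=(1-s)\mathcal N(u_0)+s\,\mathcal T(\mathcal N(u_0)),\qquad \ell=\|v(1)-v(0)\|.
$$
Given a grid $0=s_0\le\dots\le s_N=1$, let $\nu_n$ be the law of $v(s_n)$, so that $\nu_N=\nu_\star$. Let $\delta_n=W(\nu_n,\nu_{n+1})$, where $W$ is the 1-Wasserstein distance.

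### 2.2 Synthesis Rules and Errors

At step $n$, a *synthesis rule* uses the previous operator $\mathcal G^{n-1}$ to generate fields with some law $\hat\mu_n$. The next operator $\mathcal G^n$ is trained on the pairs $(\mathcal N(u),u)$ with $u\sim\hat\mu_n$. Write $\hat\nu_n=\mathcal N_\#\hat\mu_n$ and $\mathcal H^n=\mathcal G^n-\mathcal G$. The training and test errors are
$$
\epsilon_{n,p}=\big(\mathbb E_{v\sim\hat\nu_n}\|\mathcal H^n(v)\|^p\big)^{1/p},\qquad \epsilon_n=\epsilon_{n,1},\qquad e_n=\mathbb E_{v\sim\nu_n}\|\mathcal H^n(v)\|.
$$
Training errors can be evaluated without a solver, since $\mathcal H^n(\mathcal N(u))=\mathcal G^n(\mathcal N(u))-u$.

The *original rule* is $\hat\mu_0=\mu_0$ and $\hat\mu_n=(\mathcal G^{n-1})_\#\nu_n$. As in Liu et al. (2026), the bounds hold for arbitrary operators $\mathcal G^n$, however they were trained.

### 2.3 Regularity and Stability

The first assumption is that of Liu et al.

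**Assumption 1 (Operator regularity).** The map $\mathcal N$ has Lipschitz constant at most $K_{\mathcal N}$, and each $\mathcal H^n$ has Lipschitz constant at most $K_{\mathcal H}$.

The second does not involve the learned operators.

**Assumption 2 (Structure of the equation).**

(a) $\mathcal G$ is Lipschitz.

(b) There are a bounded linear map $P:\mathcal V\to\mathcal U$ and a centered Gaussian measure $\gamma$ on $\mathcal U$, with Cameron–Martin norm $|\cdot|_\gamma$, such that $\Phi=\mathrm{Id}-P\mathcal N$ satisfies
$$|\Phi(u)-\Phi(u')|_\gamma\le\|u-u'\|\qquad\text{for all }u,u'\in\mathcal U.$$

(c) $\mathcal N$ is Fréchet differentiable, and $\mathcal N'$ is $L$-Lipschitz for some $L>0$.

Part (a) follows from Assumption 1 as soon as one network $\mathcal G^n$ is Lipschitz. Part (b) always holds on Euclidean $\mathbb R^d$, with $P=0$ and $\gamma$ the standard Gaussian. In function space, $P$ will invert the constant-coefficient linear part of the equation.

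Throughout, $\xi\sim\gamma$ is independent of everything else, and
$$
K=\max\{1,K_{\mathcal N},K_{\mathcal H},\operatorname{Lip}(\mathcal G),\|P\|\},\qquad m=\max\{1,\mathbb E\|\xi\|\}.
$$
Any upper bounds for $K$ and $m$ can be used in their place. On $\mathbb R^d$ we have $m\le\sqrt d$.

## 3. Failure Modes of the Existing Guarantee

### 3.1 Local Generalization Is Uniform Accuracy

The assumption behind (1) is that, for some $\eta>0$ and $C_n>0$,
$$
\mathbb E_{v\sim\nu'}\|\mathcal H^n(v)\|\le\epsilon_n+C_nW(\nu',\hat\nu_n)^{1+\eta}\quad\text{for every input law }\nu'.\tag{2}
$$

**Proposition 3.** *Under Assumption 1 and the original rule, (2) holds if and only if $\|\mathcal H^n(v)\|\le\epsilon_n$ for every $v\in\mathcal V$.*

Under its own hypotheses, (1) therefore improves to $e_N\le\epsilon_N$. But then $\mathcal G^0$ already has target error at most $\epsilon_0$, and the transport path plays no role.

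The proof of (1) uses (2) only at $\nu'=\nu_{n+1}$. That restricted hypothesis is not degenerate, but it still assumes a bound on the next out-of-distribution error.

### 3.2 Exponential Growth under the Original Rule

**Proposition 4.** *Fix $K_{\mathcal N},K_{\mathcal H}>0$, numbers $\epsilon_n\ge0$, and numbers $\delta_n>0$. There is a linear problem on $\mathbb R$, with affine operators $\mathcal G^n$, on which the original rule has these constants, training errors and step lengths, and*
$$
e_N=\epsilon_N+\sum_{k=0}^{N-1}(K_{\mathcal N}K_{\mathcal H})^{N-k}(K_{\mathcal H}\delta_k+\epsilon_k).
$$

This is equality in the worst-case bound of Liu et al., and the example satisfies Assumptions 1 and 2.

Replaying old data does not suffice either. If $\mu_0$ is the point mass at $0$, the operators $\mathcal G^n\equiv0$ fit every pair they ever generate and never approach $\mathcal G$.

## 4. Self-Correcting Data Synthesis

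### 4.1 The High-Level Design

Suppose first that $\mathcal N$ is linear and that a prediction $w$ for the input $v$ has residual $r=v-\mathcal N(w)$. For every field $b$ and every $\lambda>0$,
$$
\mathcal G(v)=w+\lambda^{-1}\big[\mathcal G(\mathcal N(b)+\lambda r)-b\big].
$$
If $b$ is Gaussian and $\lambda$ is small, the query $\mathcal N(b)+\lambda r$ has nearly the same law as $\mathcal N(b)$. A network trained on the pairs $(\mathcal N(b),b)$ can therefore replace $\mathcal G$ on the right-hand side.

For nonlinear $\mathcal N$, the identity holds approximately when $b$ and $w$ are near the solution. We accordingly keep Gaussian training samples at several points of the path, and use each group to correct predictions at the next point.

Fix $D>0$, to be thought of as a bound on $\ell$, and set
$$
\rho=\frac1{160K^3L},\quad \sigma=\frac\rho m,\quad \tau=\frac{\sigma}{192K^4},\quad J=\Big\lceil\frac{KD}\rho\Big\rceil,\quad q=\lceil\log_2(8m)\rceil,\quad n_*=Jq.\tag{3}
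$$
Let $j_n=\min\{n,J\}$ and $s_n=j_n/J$. For a draw $u_0$, the *anchors* are $a_j=v(j/J)$, $0\le j\le J$. At step $n$ we define two samples for each $0\le j\le j_n$.

**Perturbed samples.** Put $c_{n,0}=u_0$. For $j\ge1$, put
$$
w=\mathcal G^{n-1}(a_j),\qquad r=a_j-\mathcal N(w),\qquad c_{n,j}=w+Pr.\tag{4}
$$
The perturbed sample is $\tilde u_{n,j}=c_{n,j}+3\sigma\xi$.

**Corrected samples.** Put $u_{n,0}=u_0$. For $j\ge1$, take $w,r$ from (4). If $r=0$, put $u_{n,j}=w$. Otherwise compute
$$
\lambda=\frac{\sigma}{K\|r\|},\qquad b=c_{n,j-1}+3\sigma\xi-\lambda Pr,\qquad w^+=w+\frac{\mathcal G^{n-1}(\mathcal N(b)+\lambda r)-b}{\lambda}.\tag{5}
$$
Put $u_{n,j}=w^+$ if $\|a_j-\mathcal N(w^+)\|\le\|r\|$, and $u_{n,j}=w$ otherwise.

The *self-correcting rule* outputs $u_{n,j_n}$ with probability $1/2$. Otherwise it outputs one of the $2(j_n+1)$ samples $u_{n,j},\tilde u_{n,j}$, chosen uniformly.

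### 4.2 Theoretical Analysis

**Theorem 5 (Error propagation without local generalization).** *Suppose Assumptions 1 and 2 hold and $\ell\le D$ almost surely. Under the self-correcting rule, for every $N\ge n_*$ and $p\ge1$,*
$$
e_N\le 8\max_{n\le N}\epsilon_n+A_p\max_{n\le N}\epsilon_{n,p}^{\,p}+2^{n_*-N}\sigma,\tag{6}
$$
*where $A_p=8(J+1)(n_*+1)(\tau+KD)\tau^{-p}$ does not depend on $N$. In particular,*
$$A_1=O\big(K^{16}(1+LD)^3\,m\log(2m)\big).$$

Theorem 10 in Appendix C is a stepwise version. It allows unbounded $\ell$ and discounts old training errors geometrically.

Besides dropping (2) and the smallness condition, (6) improves on the form of (1) in two ways.

* Since $\max_k\delta_k\ge W(\nu_0,\nu_\star)/N$, the last term of (1) is at best of order $N^{-1-\eta}$ for fixed $C_k$. The last term of (6) is exponentially small.
* The quantity $\epsilon_{n,2}^2$ is the usual squared training loss. With $p=2$ and $\bar\epsilon=\max_n\epsilon_{n,2}$, the first two terms of (6) are at most $8\bar\epsilon+A_2\bar\epsilon^{\,2}$. The first-order coefficient is absolute, whereas in (1) it is $1+2K_{\mathcal H}K_{\mathcal N}$.

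**Noise Alone Removes Exponential Growth.** A simpler rule works on any grid and needs no differentiability, at the price of a larger constant. Put $\hat\mu_0=\mu_0$. For $n\ge1$, draw $v\sim\nu_n$ and output
$$
u=w+Pr+K\|r\|\,\xi,\qquad\text{where } w=\mathcal G^{n-1}(v),\quad r=v-\mathcal N(w).\tag{7}
$$

**Theorem 6 (Nonsmooth equations).** *Suppose Assumptions 1, 2(a) and 2(b) hold. Under rule (7), for every $\theta\in(0,1)$,*
$$
e_N\le C_\theta\sum_{n=0}^N\theta^{N-n}\epsilon_n+K\sum_{n=0}^{N-1}\theta^{N-n}\delta_n,\qquad C_\theta=\frac{\sqrt{\mathrm e}}{\mathbb P(\|\xi\|\le\theta/K^4)}<\infty.
$$

The growth factor $K_{\mathcal N}K_{\mathcal H}$ of Proposition 4 is thus replaced by any $\theta<1$. On $\mathbb R^d$, however, $C_\theta$ is at least exponential in $d$. The constants in Theorem 5 are polynomial.

### 4.3 The Algorithm and Its Cost

> **Algorithm 1 (Self-correcting synthesis).** For $n=0,\dots,N$:
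> 1. For each training example, draw fresh $u_0\sim\mu_0$ and $\xi\sim\gamma$, and choose a sample type as in Section 4.1.
> 2. Compute that one sample $u$ from (4)–(5), and store the exact pair $(\mathcal N(u),u)$.
> 3. Fit $\mathcal G^n$ to these pairs.
>
> Return $\mathcal G^N$.

One pair costs at most three network evaluations, five evaluations of $\mathcal N$, two applications of $P$, and one of $\mathcal T$. No derivative is computed and no linearized equation is solved. Only the latest network is kept, and inference is a single forward pass.

## 5. Equations

The three benchmarks of Liu et al. have the form
$$\partial_tu=\mathsf Au+\mathsf B\phi(u)+f\quad\text{on }[0,T]\times\mathbb T,$$
with input $(u(0),f)$. In the table, $\kappa>0$ and $c_1,c_2\in\mathbb R$.

| Equation | $\mathsf A$ | $\mathsf B$ | $\phi(u)$ |
|---|---|---|---|
| Allen–Cahn | $\kappa\partial_x^2$ | $1$ | $u-u^3$ |
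| Kuramoto–Sivashinsky | $-\partial_x^2-\kappa\partial_x^4$ | $\partial_x$ | $-u^2/2$ |
| Complex Ginzburg–Landau | $(1+ic_1)\partial_x^2$ | $1$ | $u-(1+ic_2)\lvert u\rvert^2u$ |

Multiply $\phi$ by a smooth, compactly supported cutoff equal to one on $\{|u|\le R\}$. Let $\mathcal U=C([0,T]\times\mathbb T)$ and $\mathcal Lu=(u(0),\partial_tu-\mathsf Au)$, with distributional derivatives. Give $\mathcal V=\mathcal L\mathcal U$ the norm $\|v\|=\|\mathcal L^{-1}v\|_\infty$.

**Proposition 7.** *For each of the three equations with cutoff, $\mathcal N(u)=\mathcal Lu-(0,\mathsf B\phi(u))$ is a Lipschitz bijection $\mathcal U\to\mathcal V$, and Assumption 2 holds with $P=\mathcal L^{-1}$. The measure $\gamma$ is the law of a constant multiple of $\int_0^t\mathrm e^{(t-s)\mathsf A}\mathsf B\,dW_s$, where $dW$ is space–time white noise.*

Theorems 5 and 6 therefore apply in the continuum, with no mesh in the constants. Both $P$ and $\gamma$ are explicit in each Fourier mode.

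Assumption 1 holds, for example, if $\mathcal G^n=\Psi_n\circ P$, where the $\Psi_n$ are Fourier neural operators of fixed size with bounded weights and Lipschitz activations. Each layer is built from pointwise Lipschitz maps and a bounded finite-rank operator, so it is Lipschitz on $\mathcal U$.

A solution of the original equation that is bounded by $R$ also solves the cutoff equation. Hence, when the target solutions are bounded by $R$, $e_N$ is the error for the original equation. For unbounded targets, the cutoff error must be added.

## 6. Discussion

### 6.1 Dependence on Dimension

For fixed $K,L,D$, Theorem 5 on $\mathbb R^d$ multiplies mean training errors by $O(\sqrt d\log d)$. Some power of $d$ is unavoidable.

Call a synthesis rule a *$Q$-query rule* if it produces each sample from $n$, $\mu_0$, $\mathcal T$, the whole operator $\mathcal G^{n-1}$, fresh randomness, and at most $Q$ adaptive evaluations of $\mathcal N$.

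**Theorem 8 (Lower bound).** *Let $d>Q\ge1$. There is a random problem on $\mathbb R^d$, with $\mathcal N$ linear and orthogonal, $\ell=1$, and random operators $\mathcal G^n$ with $K_{\mathcal H}=1$, on which $e_N=1$ for every $N\ge1$. On this problem, every $Q$-query rule whose samples satisfy $\mathbb E\|u\|^2\le R^2$ has*
$$
\mathbb E\,\epsilon_n\le 3R\Big(\frac{Q+1}{d}\Big)^{1/4}\qquad\text{for all }n.
$$

Any guarantee $e_N\le\frac12+\sum_n\omega_n\epsilon_n$ for such a rule, with fixed weights $\omega_n\ge0$, must therefore have
$$\sum_n\omega_n\ge\frac1{6R}\Big(\frac d{Q+1}\Big)^{1/4}.$$
This applies to the stepwise form of Theorem 5. On this problem, Algorithm 1 with $K=L=D=1$ is a 5-query rule with $R\le2$. Theorem 8 also shows that Lipschitz and smoothness constants alone cannot give a dimension-free bound of this form, which explains the role of Assumption 2(b).

### 6.2 Finite Samples

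Because the bounds hold for arbitrary $\mathcal G^n$, they combine directly with in-distribution learning theory.

**Corollary 9.** *In the setting of Theorem 5, let $\mathcal F$ be a finite class such that $F-\mathcal G$ is $K_{\mathcal H}$-Lipschitz and bounded by $\Delta$ for each $F\in\mathcal F$. Let $\mathcal G^n\in\mathcal F$ minimize the average of $\|F(\mathcal N(u))-u\|$ over $M$ fresh samples from $\hat\mu_n$. Then*
$$
\mathbb E\,e_N\le(8+A_1)\Big(\varepsilon_{\rm app}+\Delta\sqrt{\tfrac{\log|\mathcal F|}{2M}}\Big)+2^{n_*-N}\sigma,
$$
*where $\varepsilon_{\rm app}=\max_n\mathbb E\min_{F\in\mathcal F}\mathbb E_{v\sim\hat\nu_n}\|F(v)-\mathcal G(v)\|$.*

The rate $M^{-1/2}$ is thus reached on the target after $n_*+O(\log M)$ steps, without any target label.

## 7. Related Work

**Manufactured and Self-Generated Data.** The setting, the transport path and Assumption 1 are from Liu et al. (2026), which is the closest work. Feng et al. (2026) and Luna et al. (2026) analyze operators trained on their own rollouts. There, a variational objective or a solver supplies the correct output at the queried input. Here the exact label belongs to a different input from the one queried.

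**Learning Inverse Maps.** Perturbing a model's predictions and relabeling them with the forward map appears in breeder learning (Nair et al., 2008) and, along paths, in goal babbling (Rolf et al., 2010). Leibovich et al. (2023) use noise and replay in practice and relate iterative inversion to Newton's method. Their convergence theorem concerns linear regressors and nearly linear maps. Noise and replay are thus established devices. Our contribution is the specific rules and their error bounds.

**Newton Corrections.** Cao et al. (2022) correct neural operator predictions by solving the linearized equation. He and Mou (2026) learn a separate inverse Jacobian from random synthetic errors, with conditioning guarantees that assume an operator-norm bound on its error. Finite differences of a learned inverse appear in difference target propagation (Lee et al., 2015; Bengio, 2020). Our proof follows the outline of inexact Newton continuation (Dembo et al., 1982; Allgower and Georg, 2003). It derives the accuracy of each step from the average training error, using the random-shift idea of the self-correctors of Blum, Luby and Rubinfeld (1993) together with the Cameron–Martin formula.

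**Gradual Domain Adaptation.** For self-training with pseudo-labels, Wang et al. (2022) improved the exponential dependence on the number of steps in Kumar et al. (2020) to a linear one. Those analyses control errors in the labels. In the present setting the labels are exact and the inputs drift.

## 8. Conclusion

The local generalization assumption in the WaSP theorem can be replaced by a constant-cost change to data synthesis and verifiable properties of the equation. The resulting bound is uniform in the number of steps and needs no smallness condition. Proposition 4 shows that no such bound holds for the original rule.

Several limitations remain. The constants are not optimized, and they contain the stability constant of the PDE, which can be very large for chaotic equations. We do not analyze gradient-based training or report experiments. The optimal power of $d$, between $1/4$ and $1/2$, is open.

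---

# Appendix

Appendix A collects auxiliary facts. Appendices B–F prove the results in the order in which they were stated, except that Corollary 9 is proved with Theorem 5.

## A. Notation and Auxiliary Results

The Cameron–Martin norm is
$$|h|_\gamma=\sup\{\varphi(h):\varphi\in\mathcal U^*,\ \mathbb E\varphi(\xi)^2\le1\}.$$
We use the following standard facts (Bogachev, 1998, Chapters 2–3). The norm $\|\xi\|$ is integrable, and every centered ball has positive $\gamma$-measure. If $|h|_\gamma<\infty$, the law of $\xi+h$ has $\gamma$-density $\exp(\hat h-|h|_\gamma^2/2)$, where $\hat h$ is odd and has law $N(0,|h|_\gamma^2)$ under $\gamma$.

Consequently, for Borel sets $A$ and $t>0$,
$$
\|h\|\le2m|h|_\gamma,\tag{8}
$$
$$
\mathbb P(\xi+h\in A)\le \mathrm e^{|h|_\gamma^2/2}\gamma(A)^{1/2},\tag{9}
$$
$$
\mathbb P(\|\xi-h\|\le t)\ge \mathrm e^{-|h|_\gamma^2/2}\,\mathbb P(\|\xi\|\le t).\tag{10}
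$$
For (8), note that $(\mathbb E\varphi(\xi)^2)^{1/2}=\sqrt{\pi/2}\,\mathbb E|\varphi(\xi)|\le2m\|\varphi\|$. Inequality (9) is Cauchy–Schwarz. For (10), symmetrize the density over the ball and use $\cosh\ge1$.

Finally, for $v\in\mathcal V$ and $w\in\mathcal U$, let $z=\mathcal G(v)-w$ and $r=v-\mathcal N(w)$. Then $z-Pr=\Phi(\mathcal G(v))-\Phi(w)$, so
$$
|z-Pr|_\gamma\le\|z\|,\qquad \|z\|\le K\|r\|,\qquad \|r\|\le K\|z\|.\tag{11}
$$

## B. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The uniform bound clearly implies (2). Conversely, fix $v$, and let $\nu'$ be the mixture of $\hat\nu_n$ with weight $1-t$ and the point mass at $v$ with weight $t$. Then $W(\nu',\hat\nu_n)\le tc$, where $c=\int\|v-v'\|\,d\hat\nu_n(v')$. This number is finite, because $\mathcal N(\mathcal G^{n-1}(v'))$ lies within $K_{\mathcal N}\|\mathcal H^{n-1}(v')\|$ of $v'$ and $\nu_n$ has a finite first moment. Now (2) gives
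$$t\,(\|\mathcal H^n(v)\|-\epsilon_n)\le C_n(tc)^{1+\eta}.$$
Divide by $t$ and let $t\downarrow0$. ∎

*Proof of Proposition 4.* Let $\mathcal N(u)=K_{\mathcal N}u$, and let $\nu_n$ be the point mass at $v_n=\sum_{k<n}\delta_k$. Then $\hat\nu_n$ is a point mass at some $\hat v_n$, with $\hat v_0=0$. Choose recursively
$$\mathcal H^n(v)=-\epsilon_n-K_{\mathcal H}(v-\hat v_n),$$
which has training error $\epsilon_n$. Since $\hat v_{n+1}=v_{n+1}+K_{\mathcal N}\mathcal H^n(v_{n+1})$, the gaps $d_n=v_n-\hat v_n$ satisfy
$$d_0=0,\qquad d_{n+1}=K_{\mathcal N}\epsilon_n+K_{\mathcal N}K_{\mathcal H}(d_n+\delta_n).$$
They are nonnegative, so $e_N=\epsilon_N+K_{\mathcal H}d_N$. Solving the recursion gives the formula. ∎

## C. Formal Statement and Proof of Theorem 5

### C.1 Formal statement

**Theorem 10.** *Suppose Assumptions 1 and 2 hold. Let $D>0$ be arbitrary, and use the self-correcting rule with parameters (3). Put $B=4(J+1)(\tau+KD)$. For all $N\ge n_*$ and $p\ge1$,*
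$$
e_N\le\sum_{n=n_*}^N2^{n-N}\Big[4\epsilon_n+B\sum_{k=n-n_*}^n\Big(\frac{\epsilon_{k,p}}\tau\Big)^p\Big]+2^{n_*-N}\sigma+\mathbb E\big[(\tau+K\ell)\mathbf 1_{\{\ell>D\}}\big].
$$

Theorem 5 follows because $\sum_{n\le N}2^{n-N}\le2$.

The proof works with one draw $u_0$ at a time. For fixed $u_0$, define
$$
x_{n,j}=\|\mathcal H^n(a_j)\|,\qquad \alpha_{n,j}=\mathbb E_\xi\|\mathcal H^n(\mathcal N(u_{n,j}))\|,\qquad \beta_{n,j}=\mathbb E_\xi\|\mathcal H^n(\mathcal N(\tilde u_{n,j}))\|.
$$
The first is defined for $0\le j\le J$, and the other two for $0\le j\le j_n$. Note that $x_{n,0}=\alpha_{n,0}$.

If $\ell\le D$, then $\|a_j-a_{j-1}\|\le\rho/K$, and hence
$$
\|\mathcal G(a_j)-\mathcal G(a_{j-1})\|\le\rho,\qquad x_{n,j}\le x_{n,j-1}+\rho.\tag{12}
$$

### C.2 One correction step

**Lemma 11.** *Let $\ell\le D$, $n\ge2$ and $1\le j\le j_n$. Suppose that $x_{n-1,j-1}\le\sigma$, $x_{n-2,j-1}\le\sigma$ and $\beta_{n-1,j-1}\le\tau$. Then*
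$$x_{n,j}\le2\alpha_{n,j}+\tfrac12x_{n-1,j}.$$

*Proof.* Take $w,r$ from (4). If $r=0$, then $\mathcal N(u_{n,j})=a_j$ and $x_{n,j}=\alpha_{n,j}$. Assume $r\ne0$, and let $z=\mathcal G(a_j)-w$, so that $\|z\|=x_{n-1,j}$. By (5), (11) and (12),
$$
\|z\|\le\sigma+\rho,\qquad \lambda\|z\|\le\sigma,\qquad\lambda\|Pr\|\le\sigma,\qquad\lambda^{-1}\le K^2\|z\|/\sigma.\tag{13}
$$
Applying (11) at the anchor $a_{j-1}$ gives
$$
|c_{k,j-1}-\mathcal G(a_{j-1})|_\gamma\le\sigma\qquad\text{for }k=n-1,\,n.\tag{14}
$$
For $j=1$, the left side of (14) is zero.

**Step 1. Change of measure.** Let $y=b+\lambda z$. Then
$$
y=c_{n-1,j-1}+3\sigma(\xi+h),\qquad 3\sigma h=c_{n,j-1}-c_{n-1,j-1}+\lambda(z-Pr).
$$
The vector $h$ does not depend on $\xi$, and $|h|_\gamma\le1$ by (11), (13) and (14). Let
$$A=\{\zeta\in\mathcal U:\ \|\mathcal H^{n-1}(\mathcal N(c_{n-1,j-1}+3\sigma\zeta))\|>48\tau\}.$$
Since $\beta_{n-1,j-1}\le\tau$, Markov's inequality gives $\gamma(A)\le1/48$. By (9), $\mathbb P(\xi+h\in A)\le\sqrt{\mathrm e/48}<1/4$. Also $\mathbb P(\|\xi\|>4m)\le1/4$. Hence the event
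$$
E=\big\{\|\mathcal H^{n-1}(\mathcal N(y))\|\le48\tau,\ \ \|\xi\|\le4m\big\}
$$
has probability at least $1/2$.

**Step 2. Linearization.** Since $r=\mathcal N(w+z)-\mathcal N(w)$,
$$
\mathcal N(y)-\mathcal N(b)-\lambda r=\lambda\int_0^1\big[\mathcal N'(b+t\lambda z)-\mathcal N'(w+tz)\big]z\,dt.
$$
We have $w+tz=\mathcal G(a_j)-(1-t)z$. On $E$, by (8) and (12)–(14), the distance between the two arguments of $\mathcal N'$ is at most
$$
\begin{aligned}
&\|c_{n,j-1}-\mathcal G(a_{j-1})\|+\|\mathcal G(a_{j-1})-\mathcal G(a_j)\|+3\sigma\|\xi\|+\lambda\|Pr\|+\lambda\|z\|+\|z\|\\
&\qquad\le 2m\sigma+\rho+12m\sigma+\sigma+\sigma+(\sigma+\rho)\le19\rho.
\end{aligned}
$$
Therefore $\|\mathcal N(y)-\mathcal N(b)-\lambda r\|\le19L\rho\lambda\|z\|$ on $E$.

**Step 3. Accuracy of the correction.** By (5),
$$
\lambda\big(w^+-\mathcal G(a_j)\big)=\big[\mathcal G^{n-1}(\mathcal N(b)+\lambda r)-\mathcal G^{n-1}(\mathcal N(y))\big]+\mathcal H^{n-1}(\mathcal N(y)).
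$$
The map $\mathcal G^{n-1}=\mathcal G+\mathcal H^{n-1}$ is $2K$-Lipschitz. So on $E$, by (13) and (3),
$$
\|w^+-\mathcal G(a_j)\|\le\Big(38KL\rho+\frac{48K^2\tau}\sigma\Big)\|z\|\le\frac{\|z\|}{2K^2}.
$$
It follows that $\|a_j-\mathcal N(w^+)\|\le\|z\|/(2K)\le\|r\|/2$. Thus $w^+$ is accepted on $E$.

**Step 4. Transfer to the new operator.** Since $\mathcal H^n$ is $K$-Lipschitz, on $E$ we have
$$x_{n,j}\le\|\mathcal H^n(\mathcal N(u_{n,j}))\|+\tfrac12\|z\|.$$
Average this inequality over $E$ and use $\mathbb P(E)\ge1/2$. ∎

### C.3 Propagation along the path

The next lemma makes no assumption about steps before $n-n_*$. This is why the final bound is uniform in $N$.

**Lemma 12.** *Let $\ell\le D$ and $n\ge n_*$. Suppose that $\alpha_{k,j}\le\tau$ and $\beta_{k,j}\le\tau$ whenever $n-n_*\le k\le n$ and $0\le j\le j_k$. Then*
$$x_{n,J}\le\sigma\qquad\text{and}\qquad x_{n,J}\le2\alpha_{n,J}+\tfrac12x_{n-1,J}.$$

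*Proof.* Put $k_j=n-n_*+jq$, and note that $q\ge3$. We show by induction on $j\le J$ that $x_{k,j}\le\sigma$ for $k_j\le k\le n$.

For $j=0$, we have $x_{k,0}=\alpha_{k,0}\le\tau\le\sigma$.

Assume the claim for $j-1$. By (12), $x_{k_{j-1}+1,j}\le\sigma+\rho\le2\rho$. For $k_{j-1}+2\le k\le n$ we have $k\ge\max\{2,j\}$, so Lemma 11 applies and gives $x_{k,j}\le2\tau+\frac12x_{k-1,j}$. Hence, for $k_j\le k\le n$,
$$
x_{k,j}\le4\tau+2^{-(q-1)}\cdot2\rho\le4\tau+\frac{\rho}{2m}\le\sigma.
$$
This completes the induction.

Since $k_J=n$, the first assertion follows. Since $k_{J-1}\le n-2$, Lemma 11 applies at $(n,J)$ and gives the second. ∎

### C.4 Proof of Theorem 10

**Step 1. Large local errors.** For $n\ge n_*$, let
$$
Z_n=\tau^{-p}\sum_{k=n-n_*}^n\ \sum_{j=0}^{j_k}\big(\alpha_{k,j}^p+\beta_{k,j}^p\big).
$$
Each sample type is chosen with probability at least $1/(4(J+1))$. For $n\ge J$, the type $u_{n,J}$ is chosen with probability at least $1/2$. By Jensen's inequality,
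$$
\mathbb EZ_n\le4(J+1)\sum_{k=n-n_*}^n\Big(\frac{\epsilon_{k,p}}\tau\Big)^p,\qquad \mathbb E\alpha_{n,J}\le2\epsilon_n.\tag{15}
$$
For every $u_0$, the Lipschitz bound along the whole path gives
$$
x_{n,J}\le\alpha_{n,0}+K\ell\le\tau Z_n^{1/p}+K\ell.\tag{16}
$$

**Step 2. A linear recursion.** Suppose $\ell\le D$. If $Z_n\le1$, Lemma 12 applies. If $Z_n>1$, then (16) gives $x_{n,J}\le(\tau+KD)Z_n$. In both cases,
$$
x_{n,J}\le\sigma+(\tau+KD)Z_n\quad\text{and}\quad x_{n,J}\le2\alpha_{n,J}+\tfrac12x_{n-1,J}+(\tau+KD)Z_n.
$$

**Step 3. Summation.** When $\ell\le D$, use the first inequality at $n=n_*$ and iterate the second for $n_*<n\le N$. When $\ell>D$, (16) gives $x_{N,J}\le\tau Z_N+\tau+K\ell$. Thus, for every $u_0$,
$$
x_{N,J}\le\sum_{n=n_*}^N2^{n-N}\big[2\alpha_{n,J}+(\tau+KD)Z_n\big]+2^{n_*-N}\sigma+(\tau+K\ell)\mathbf 1_{\{\ell>D\}}.
$$
Since $a_J\sim\nu_\star$, we have $\mathbb Ex_{N,J}=e_N$. Taking expectations and using (15) proves the theorem. ∎

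### C.5 Proof of Corollary 9

Condition on the steps before $n$. The $M$ samples are then independent with law $\hat\mu_n$, and the losses lie in $[0,\Delta]$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected maximum over $\mathcal F$ of population loss minus empirical loss is at most $\Delta\sqrt{\log|\mathcal F|/(2M)}$. Comparing the empirical minimizer with the population minimizer gives
$$\mathbb E\epsilon_n\le\varepsilon_{\rm app}+\Delta\sqrt{\log|\mathcal F|/(2M)}.$$
Theorem 10 with $p=1$ holds for every realization and is linear in the $\epsilon_n$. Take expectations. ∎

## D. Proof of Theorem 6

Fix $n\ge1$ and $v$. Let $u,w,r$ be as in (7), and let $z=\mathcal G(v)-w$. We claim that
$$
\|\mathcal H^n(v)\|\le C_\theta\,\mathbb E_\xi\|\mathcal H^n(\mathcal N(u))\|+\theta\|\mathcal H^{n-1}(v)\|.\tag{17}
$$
If $r=0$, then $\mathcal N(u)=v$ and (17) is immediate.

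Otherwise put $h=(z-Pr)/(K\|r\|)$. Then $u-\mathcal G(v)=K\|r\|(\xi-h)$, and $|h|_\gamma\le1$ by (11). By (10), the event $\|\xi-h\|\le\theta/K^4$ has probability at least $1/C_\theta$. On this event,
$$
\|\mathcal H^n(v)\|-\|\mathcal H^n(\mathcal N(u))\|\le K^2\|u-\mathcal G(v)\|\le\theta\|r\|/K\le\theta\|z\|.
$$
Averaging over the event proves (17).

Now integrate (17) against $\nu_n$. The function $\|\mathcal H^{n-1}(\cdot)\|$ is $K$-Lipschitz, so
$$e_n\le C_\theta\epsilon_n+\theta(e_{n-1}+K\delta_{n-1}).$$
Iterating from $e_0=\epsilon_0$ gives the result. ∎

## E. Proof of Proposition 7

Implicit constants below depend on the equation, the domain and $T$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle k\rangle=(1+k^2)^{1/2}$.

**Step 1. The linear equation.** If $\mathcal Lu=0$, each spatial Fourier coefficient of $u$ solves a homogeneous linear ODE with zero initial value. So $\mathcal L$ is injective, and $P=\mathcal L^{-1}$ is an isometry from $\mathcal V$ onto $\mathcal U$.

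Let $\omega\in\{2,4\}$ be the order of $\mathsf A$. In all three cases the Fourier symbols satisfy, for some $c,C>0$,
$$
\operatorname{Re}\mathsf A_k\le C-c\langle k\rangle^\omega,\qquad|\mathsf A_k|\le C\langle k\rangle^\omega,\qquad|\mathsf B_k|^2\le C\langle k\rangle^{\omega-2}.
$$
The operator $Sg(t)=\int_0^t\mathrm e^{(t-s)\mathsf A}\mathsf Bg(s)\,ds$ has kernel
$$
G_{t,x}(s,y)=\mathbf 1_{\{s<t\}}\,|\mathbb T|^{-1}\sum_k\mathsf B_k\,\mathrm e^{(t-s)\mathsf A_k}\mathrm e^{ik(x-y)}.
$$
By Parseval's identity, for $\Lambda\ge0$,
$$
\sup_{t,x}\big\|\mathrm e^{-\Lambda(t-s)}G_{t,x}\big\|_{L^2_{s,y}}^2\lesssim\sum_k\frac{\langle k\rangle^{\omega-2}}{\Lambda+\langle k\rangle^\omega}.\tag{18}
$$
The right side is finite and tends to zero as $\Lambda\to\infty$.

For $0\le h\le T$ we have
$$|\mathrm e^{h\mathsf A_k}-1|\lesssim\min\{1,h\langle k\rangle^\omega\},\qquad\int_0^h|\mathrm e^{s\mathsf A_k}|^2ds\lesssim\min\{h,\langle k\rangle^{-\omega}\}.$$
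Parseval's identity then gives
$$
\begin{aligned}
\|G_{t,x}-G_{t',x'}\|_{L^2}^2&\lesssim\sum_k\langle k\rangle^{-2}\min\big\{1,\ \langle k\rangle^2|x-x'|^2+\langle k\rangle^\omega|t-t'|\big\}\\
&\lesssim|x-x'|+|t-t'|^{1/\omega}.
\end{aligned}\tag{19}
$$
Thus $S:L^2\to\mathcal U$ is bounded, and $\mathcal LSg=(0,\mathsf Bg)$. Consequently $\mathcal N=\mathcal L(\mathrm{Id}-\Phi)$ with $\Phi(u)=S\phi(u)$.

**Step 2. Smoothness and invertibility.** After the cutoff, $\phi$ has bounded first and second derivatives. So $u\mapsto\phi(u)$ is Lipschitz on $\mathcal U$ and has a Lipschitz Fréchet derivative. The same holds for $\mathcal N$, which gives (c).

By (18) and Cauchy–Schwarz, for large $\Lambda$ the map $\Phi$ is a $\frac12$-contraction in the equivalent norm $\sup_{t,x}\mathrm e^{-\Lambda t}|u(t,x)|$. Hence $\mathrm{Id}-\Phi$ is bijective, and its inverse is $2\mathrm e^{\Lambda T}$-Lipschitz on $\mathcal U$. This gives bijectivity of $\mathcal N$ and (a).

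**Step 3. The Gaussian measure.** Let $\xi_0(t,x)$ be the integral of $G_{t,x}$ against white noise. In the complex case, take independent real and imaginary parts. By (19) and Kolmogorov's continuity theorem, $\xi_0$ has a continuous version. It therefore defines a centered Gaussian measure $\gamma_0$ on $\mathcal U$.

For $\varphi\in\mathcal U^*$ we have $\mathbb E\varphi(\xi_0)^2=\|S^*\varphi\|_{L^2}^2$, so $|Sg|_{\gamma_0}\le\|g\|_{L^2}$. Therefore
$$|\Phi(u)-\Phi(u')|_{\gamma_0}\le C_0\|u-u'\|_\infty,\qquad C_0=\operatorname{Lip}(\phi)\sqrt{T|\mathbb T|}.$$
Taking $\gamma$ to be the law of $C_0\xi_0$ gives (b). ∎

## F. Proof of Theorem 8

**Step 1. The problem.** Fix a unit vector $v$. Let $\mu_0$ be the point mass at $0$, and let $\mathcal T\equiv v$. Let $\mathcal N=O$ be a Haar-distributed orthogonal matrix.

Put $k=\lceil\sqrt{(Q+1)d}\,\rceil$, so that $Q+1\le k\le d$. Independently of $O$, let $E_{-1},E_0,E_1,\dots$ be independent, uniformly random $k$-dimensional subspaces containing $v$. Write $\Pi_E$ for orthogonal projection onto $E$, and define
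$$\mathcal G^n=O^\top(\mathrm{Id}-\Pi_{E_n}).$$
Then $\mathcal H^n=-O^\top\Pi_{E_n}$ is 1-Lipschitz and $\|\mathcal H^n(v)\|=1$, so $e_N=1$. At step $0$ we regard the rule as receiving, and ignoring, the operator built from $E_{-1}$.

Let $u$ be the rule's sample at step $n$. Then
$$
\mathbb E\epsilon_n=\mathbb E\|\Pi_{E_n}Ou\|\le\mathbb E|\langle Ou,v\rangle|+\mathbb E\|\Pi_{E_n\cap v^\perp}Ou\|.
$$
The subspace $E_n$ is independent of $Ou$. So the last term is at most $R\sqrt{(k-1)/(d-1)}\le R\sqrt{k/d}$.

**Step 2. The queries.** Condition on the rule's internal randomness, on $E_{n-1}$, and on the restriction of $O^\top$ to $E_{n-1}^\perp$. This determines $\mathcal G^{n-1}$, the subspace $F=O^\top E_{n-1}$, and the restriction of $O$ to $F^\perp$. The restriction of $O$ to $F$ remains a uniformly random isometry onto $E_{n-1}$.

We may assume the rule makes exactly $Q$ queries. Apply Gram–Schmidt to the $F$-components of the queries and of the output $u$. Whenever a component lies in the span of the earlier vectors, insert a new unit vector of $F$ orthogonal to them. This yields orthonormal vectors $f_1,\dots,f_{Q+1}\in F$, where $f_i$ is determined by $Of_1,\dots,Of_{i-1}$.

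Given these earlier images, $Of_i$ is uniform on the unit sphere of their orthogonal complement in $E_{n-1}$. Hence $V=\operatorname{span}(Of_1,\dots,Of_{Q+1})$ is a uniformly random $(Q+1)$-dimensional subspace of $E_{n-1}$, and
$$\mathbb E\|\Pi_Vv\|^2=\frac{Q+1}k.$$

**Step 3. Conclusion.** Since $v\in E_{n-1}$ and $O\Pi_Fu\in V$,
$$|\langle Ou,v\rangle|=|\langle O\Pi_Fu,v\rangle|\le\|u\|\,\|\Pi_Vv\|.$$
By Cauchy–Schwarz and $\sqrt{(Q+1)d}\le k\le2\sqrt{(Q+1)d}$,
$$
\mathbb E\epsilon_n\le R\Big(\sqrt{\frac{Q+1}k}+\sqrt{\frac kd}\Big)\le(1+\sqrt2)\,R\Big(\frac{Q+1}d\Big)^{1/4}.
$$
Since $1+\sqrt2<3$, this proves the theorem. ∎
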